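# NEAR-EXACT K-SPARSE ROBUST BACKUPS FOR VALUE FACTORIZATION, WITH OPTIMAL DEPENDENCE ON MIXER WIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bellman backup that is robust to $K$ actuator faults among $N$ agents must search for the most damaging fault sets. For a one-hidden-layer QMIX mixer, greedy search is known to recover a $1-1/e$ fraction of the worst damage. We raise this fraction to $1-\varepsilon$, for all cardinalities and Wasserstein radii at once, and for convex monotone mixers of any depth. If the first hidden layer has $E$ units, our deterministic algorithm uses $N+(2/\varepsilon)^{O(E)}\log^2N$ mixer evaluations and $(2/\varepsilon)^{O(E)}N\log^3N$ further operations. Existing multiobjective schemes are polynomial for constant width, whereas ours remains polynomial up to width $O(\log N)$. The dependence on width is optimal. Under ETH, the exponent of $1/\varepsilon$ must be linear in $E$. Under randomized Gap-ETH, no polynomial-time algorithm improves on $1-1/e$ by a constant at superlogarithmic width. The main tool is a recursive search guided by increasingly sparse guesses about the optimal fault set.

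## 1 INTRODUCTION

A warehouse fleet can lose several robots at once, and the cost of the loss depends on which robots stall together. Value factorization (Sunehag et al., 2018; Rashid et al., 2020) lets a learner estimate this cost by replacing the utilities of the stalled agents and evaluating the mixer again. A robust backup needs the worst such replacement, and the number of candidates is exponential in the fault budget.

KW-DRO (Anonymous, 2027) formulates this problem with a Wasserstein ambiguity set supported on at most $K$ faults. Its main result is that fault damage is monotone submodular for a convex monotone mixer with one hidden layer. Greedy selection then attains a $1-(1-1/k)^k$ fraction of the optimum at cardinality $k$, using $O(NK)$ mixer evaluations. This guarantee allows the backup to miss more than a third of the worst-case damage.

We show that **the width of the first hidden layer determines whether this loss can be avoided**. A fault set affects the mixer only through a sum of vectors in $\mathbb R_+^E$, where $E$ is that width. Tabulating such sums on a grid is a standard approach. However, each selected agent adds a rounding error, so the grid must be refined as the budget grows. Our search instead charges rounding errors to a subproblem in proportion to its share of the optimum. The base of the resulting exponential depends on the accuracy alone.

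Our contributions are:

- **Near-exact fault selection at any depth.** We obtain a $1-\varepsilon$ guarantee at every cardinality in $(2/\varepsilon)^{O(E)}N\log^3N$ operations. For fixed width and accuracy, the number of mixer evaluations falls from $O(NK)$ to $N+O(\log^2N)$ (Section 3.2).
- **An arbitrarily accurate robust backup.** One candidate list serves every radius, and the error that fault selection contributes to value iteration is proportional to $\varepsilon$ (Section 3.3).
- **A sharp width threshold.** Conditional lower bounds match the exponent up to a constant factor and place the transition from $1-\varepsilon$ to $1-1/e$ at logarithmic width (Section 3.4).

## 2 RELATED WORK

**Robust value factorization.** We use the fault model of Anonymous (2027) and improve the guarantees of their Lemma 1 and Corollary 2. Their lower-hull solver, which allocates probability over a given candidate list, applies unchanged. Qu et al. (2026) study factorization under transition uncertainty, which does not involve selecting fault sets.

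**Structured submodular maximization.** The greedy factor $1-1/e$ (Nemhauser et al., 1978) is optimal even for coverage functions unless P = NP (Feige, 1998). Better factors are known under bounded curvature (Sviridenko et al., 2017) and for concave functions of coverage counts (Barman et al., 2021; Fahrbach et al., 2026). The damage of a deep mixer is a deep submodular function in the sense of Dolhansky & Bilmes (2016). Bai et al. (2018) maximize such functions with a ratio that depends on the budget and on the spread of the weights. Iyer & Bilmes (2019) exploit a small number of concave terms when these appear as costs. Our ratio can be chosen freely and requires no condition on curvature or weight magnitudes.

**Approximation schemes in low dimension.** The closest algorithms compute approximate Pareto sets (Papadimitriou & Yannakakis, 2000; Erlebach et al., 2002; Mittal & Schulz, 2013). They already imply a fully polynomial scheme for constant $E$, using tables of size roughly $(N\varepsilon^{-1}\log U)^E$ for integer data bounded by $U$. Bredereck et al. (2020) give a fixed-parameter scheme for the related multiset multicover problem, based on integer programming. Combining our target enumeration with LP vertex rounding, as in Grandoni et al. (2014), and an ordinary grid table would give a factor $(E/\varepsilon)^{O(E)}$. That bound is still superpolynomial at logarithmic width. Our main technical contribution is to remove $E$ from the base.

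**Techniques and positioning.** Our recursion follows the outline of the recursive greedy algorithm of Chekuri & Pál (2005), whose approximation factor deteriorates with the recursion depth. We add sparse hints that make the losses summable over all depths. We also use color-coding (Alon et al., 1995). The lower bounds adapt standard reductions: the textbook reduction to subset sum, and element sampling (McGregor & Vu, 2017) applied to the coverage hardness of Cohen-Addad et al. (2019) and Manurangsi (2020).

## 3 THEORY: MIXER WIDTH GOVERNS FAULT SELECTION

This section states the results. Section 4 describes the algorithm, and Appendix A contains the proofs.

### 3.1 Fault Damage under a Convex Monotone Mixer

Fix a successor state $s'$ and $N\ge2$ agents. Agent $i$ has greedy utility $q_i$ and stalled utility $\tilde q_i\le q_i$. Let $\boldsymbol q^S$ be the utility vector when the agents in $S$ stall. For a mixer $f$, define the damage and its optimum at cardinality $k$ by

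$$g(S)=f(\boldsymbol q)-f(\boldsymbol q^S),\qquad D_k^\star=\max_{|S|\le k}g(S).$$

Under the Hamming metric, the Wasserstein distance from a fault law to the fault-free law is its expected number of faults. For a budget $K\le N$ and radius $\rho\ge0$, the adversary's value is therefore

$$\mathcal D^\star(\rho)=\max\big\{\mathbb E_P\,g(S):\ P(|S|\le K)=1,\ \mathbb E_P|S|\le\rho\big\}.\tag{1}$$

**Definition 1 (Convex monotone mixer).** *A convex monotone mixer of width $E$ is a function $f(\boldsymbol q)=\Phi(W_1^\top\boldsymbol q+\boldsymbol b_1)$, where $W_1\in\mathbb R_+^{N\times E}$ and $\Phi$ is a feedforward network with nonnegative weights, arbitrary biases, and convex nondecreasing activations on $\mathbb R$. The parameters may depend on $s'$ but not on $\boldsymbol q$.*

The depth of $\Phi$ and the widths of its later layers are unrestricted. The mixer of Anonymous (2027) is the case $\Phi(z)=\boldsymbol w_2^\top\sigma(z)+b_2$.

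Stalling agent $i$ lowers the first-layer preactivations by the vector $a_i\in\mathbb R_+^E$ with $a_{ij}=W_1^{ij}(q_i-\tilde q_i)$. Write $a(S)=\sum_{i\in S}a_i$, and use the same convention for other indexed vectors. With $z_0=W_1^\top\boldsymbol q+\boldsymbol b_1$,

$$g(S)=F(a(S)),\qquad F(y)=\Phi(z_0)-\Phi(z_0-y).\tag{2}$$

We abbreviate increments as $F(u\mid y)=F(y+u)-F(y)$. Vector inequalities are coordinatewise.

**Lemma 1 (Diminishing returns).** *The function $F$ is continuous and nondecreasing, $F(0)=0$, and*

$$F(u\mid y)\ge F(u\mid y')\qquad\text{for all }u\ge0\text{ and }0\le y\le y'.\tag{3}$$

This is the closure property underlying deep submodular functions (Dolhansky & Bilmes, 2016). It is the only property of the mixer that we use.

### 3.2 Core Result: Near-Exact Fault Selection

The algorithm reads the vectors $a_i$. A *mixer evaluation* is one evaluation of $F$, that is, a forward pass from a given first-layer preactivation. Other costs count arithmetic operations and comparisons.

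**Theorem 2 (Approximation scheme).** *Let $g(S)=F(a(S))$, where $a_1,\dots,a_N\in\mathbb R_+^E$ and $F$ is any function with the properties in Lemma 1. Given $K\le N$ and $\varepsilon\in(0,1)$, a deterministic algorithm returns a list $\mathcal L$ of $O(\varepsilon^{-1}\log(2K))$ sets of size at most $K$, including $\emptyset$, such that*

$$\max_{S\in\mathcal L,\ |S|\le k}g(S)\ \ge\ (1-\varepsilon)D_k^\star\qquad\text{for every }k\le K.\tag{4}$$

*It uses $N+(2/\varepsilon)^{O(E)}\log^2N$ evaluations of $F$ and $(2/\varepsilon)^{O(E)}N\log^3N$ further operations. The implied constants are absolute.*

Greedy selection has no such guarantee, even at width two. Take $F(y)=\min(y_1,2)+\min(y_2,2)$, vectors $(1,1),(1,1),(2,0)$, and $K=2$. Greedy may begin with $(2,0)$ and finish with damage $3$, while the optimum is $4$.

### 3.3 Consequences for the Robust Backup

Let $\mathcal D^\varepsilon(\rho)$ be the value of (1) restricted to laws on $\mathcal L$. For $\bullet\in\{\star,\varepsilon\}$, define

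$$(\mathcal T_\bullet Q)(s,\boldsymbol a)=R(s,\boldsymbol a)+\gamma\,\mathbb E_{s'}\big[(1-d(s'))\big(V_Q(s')-\mathcal D^\bullet_{s'}(\rho)\big)\big].$$

Here $R$ is the bounded reward, $\gamma<1$ the discount, $d$ the terminal indicator, and $V_Q$ the nominal greedy value. The operator $\mathcal T_\star$ is the full robust backup. It extends to a $\gamma$-contraction on all bounded action-value functions (Iyengar, 2005; Anonymous, 2027, Theorem 8), with fixed point $Q^\star_{\rm rob}$.

**Corollary 3 (Near-exact robust backup).** *If $Q$ is represented by a convex monotone mixer, then for every $\rho\ge0$,*

$$(1-\varepsilon)\mathcal D^\star(\rho)\le\mathcal D^\varepsilon(\rho)\le\mathcal D^\star(\rho),$$

$$0\le\mathcal T_\varepsilon Q-\mathcal T_\star Q\le\gamma\varepsilon\,\mathbb E_{s'}\big[(1-d(s'))\mathcal D^\star_{s'}(\rho)\big].$$

*Suppose bounded iterates of this form satisfy $\|Q_{n+1}-\mathcal T_\varepsilon Q_n\|_\infty\le\zeta$ and have $\mathcal D^\star_{s'}(\rho)\le\bar D$ at every successor. Then*

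$$\limsup_{n\to\infty}\|Q_n-Q^\star_{\rm rob}\|_\infty\le\frac{\zeta+\gamma\varepsilon\bar D}{1-\gamma}.$$

The last bound controls the error due to fault selection. It does not assert that training achieves a small fitting error $\zeta$.

### 3.4 When the Greedy Factor Can Be Beaten

An algorithm *achieves ratio $\alpha$* if it returns a set with $|S|\le K$ and $g(S)\ge\alpha D_K^\star$. Lower bounds for this task also apply to (1), since $\mathcal D^\star(K)=D_K^\star$. Appendix A.7 states the consequences of the exponential time hypothesis (ETH) and its gap version that we use.

**Theorem 4 (Lower bounds).** *Consider one-hidden-layer mixers with rational data of bit length $L$. The following hold for both ReLU and ELU activations.*

1. *Under ETH, there is an absolute constant $c>0$ such that, for every fixed $E\ge2$, no algorithm achieves ratio $1-\varepsilon$ for all $\varepsilon$ in time $(1/\varepsilon)^{cE}L^{O(1)}$.*
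2. *Under randomized Gap-ETH, for every fixed $\delta>0$, no algorithm achieves ratio $1-1/e+\delta$ in time $2^{o(E)}L^{O(1)}$.*

**Corollary 5 (Logarithmic width is the threshold).** *Consider mixers with $E\le w(N)$, where $w$ is computable in polynomial time. If $w(N)=O(\log N)$, then ratio $1-\varepsilon$ is achievable with $N^{O(\log(2/\varepsilon))}$ operations and evaluations. If $w(N)/\log N\to\infty$, then under randomized Gap-ETH no constant ratio above $1-1/e$ is achievable in polynomial time.*

## 4 METHOD: RECURSIVE SEARCH WITH SPARSE HINTS

The algorithm first lists target values for the total shift $a(S)$. It then searches for a fault set that nearly covers each target. Throughout, $\eta=\varepsilon/6$ and $G=\max_i g(\{i\})$. We assume $G>0$, since otherwise $g\equiv0$.

### 4.1 A Short List of Targets

For a vector $t$, let $t_{<j}$ keep its first $j-1$ coordinates and set the others to zero. Define $t_{\le j}$ similarly, and let $\mathbf e_j$ be the $j$th unit vector. For each hidden unit $j$, put

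$$T_j=\{0\}\cup\{a_{ij}(1+\eta)^p:\ i\le N,\ p\in\mathbb Z,\ 0\le p\le\log_{1+\eta}N\}.$$

Enumerate all scales $V\in\{G,2G,4G,\dots\}$ with $V\le2NG$, and all $n\in\mathbb Z_+^E$ with $\|n\|_1\le E/\eta$. For each pair, construct a target $t$ in the order $j=1,\dots,E$ by

$$t_j=\min\{x\in T_j:\ F(x\mathbf e_j\mid t_{<j})\ge n_j\eta V/E\}.\tag{5}$$

Discard the pair if one of these sets is empty or if $F(t)=0$.

**Lemma 6 (Targets).** *There are at most $(2/\eta)^{O(E)}\log N$ targets, and they have two properties.*

1. *For every set $O$ with $g(O)\ge G$, some target satisfies $t\le a(O)$ and $F(t)\ge(1-3\eta)g(O)$.*
2. *Given a target $t$, retain the coordinates with $t_j>0$ and put $b_{ij}=a_{ij}/t_j$ and $v_j=F(t_j\mathbf e_j\mid t_{<j})/F(t)$. Then $v$ is a probability vector, and every set $S$ satisfies*

$$g(S)\ge F(t)\,C(S),\qquad C(S)=\sum_jv_j\min\{1,b_j(S)\}.\tag{6}$$

The vector $n$ records how the damage is divided among the units. Its coordinates share one budget, which keeps the count at $(2/\eta)^{O(E)}$ per scale.

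### 4.2 Covering a Target

**Proposition 7 (Near-complete covering).** *Given $b_1,\dots,b_N\in\mathbb R_+^E$, a probability vector $v$, and $k\ge1$, a deterministic algorithm returns a set $S$ with $|S|\le k$ in $(2/\eta)^{O(E)}N\log N$ operations. If some set $O$ has $|O|\le k$ and $b(O)\ge\mathbf 1$, then $C(S)\ge1-2\eta$.*

For $k\ge E/\eta$, rounding a linear program suffices (Appendix A.4.1). For smaller $k$, we color the agents with $k^2$ colors so that the agents of $O$ receive distinct colors. We then recurse on intervals of colors, using the smoothed objective

$$\Psi(y)=\sum_jv_j\psi(y_j),\qquad\psi(x)=\int_0^x\min\{1,(1-s)_+/\eta\}\,ds.$$

At recursion depth $\ell$, define the grid step, the rounding map, and the set of *hints* by

$$c_\ell=\frac{\eta^2}{8}2^{-\ell/2},\qquad[y]_\ell=\min\{\mathbf 1,\ c_\ell\lceil y/c_\ell\rceil\},$$

$$\mathcal H_\ell=\big\{c_\ell(n+\mathbf 1):\ n\in\mathbb Z_+^E,\ \|n\|_1\le2^{1-\ell}E/c_\ell\big\}.\tag{7}$$

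A hint is a slight overestimate of what the parts not yet searched will contribute.

**Algorithm 1** $\ \mathrm{Search}(\ell,I,r,y)$

**Require:** depth $\ell$, color interval $I$, budget $r$, context $y\in[0,1]^E$

1. If $I=\emptyset$ or $r=0$, return $\emptyset$.
2. If $|I|=1$, return the maximizer of $\Psi(y+b(S))$ among $\emptyset$ and the single agents of that color.
3. If $\ell>2\log_2k$, return $\emptyset$.
4. For every pivot $\kappa\in I$, nonnegative integers with $r_1+r_2+r_3\le r$, and hints $h_1,h_2\in\mathcal H_\ell$:
   - Let $I_1$ and $I_2$ be the colors of $I$ below and above $\kappa$. Put $I_3=\{\kappa\}$ and $h_3=0$.
   - For $m=1,2,3$, compute $S_m=\mathrm{Search}\big(\ell+1,\ I_m,\ r_m,\ [\,y+\sum_{p<m}b(S_p)+h_m]_\ell\big)$.
   - Record $S_1\cup S_2\cup S_3$.
5. Return a recorded set $S$ maximizing $\Psi(y+b(S))$.

Ties follow a fixed order. Results are stored, so each distinct call is computed once per coloring.

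With the right pivots, the optimal contribution of an interval is bounded by a quantity that halves at each level. The grid step shrinks only by a factor $\sqrt2$. The integer vectors in (7) therefore become sparse, and their description lengths eventually decrease geometrically. The rounding losses also decrease geometrically, because an entire level loses only $O(c_\ell/\eta)$.

### 4.3 Assembling the Backup

**Algorithm 2** Near-exact fault candidates

**Require:** vectors $a_i$, function $F$, budget $K$, accuracy $\varepsilon$

1. Construct the targets by (5), and set $\mathcal L=\{\emptyset\}$.
2. For each $k\le K$ of the form $\lceil(1+\eta)^p\rceil$ with $p\in\mathbb Z_+$, apply Proposition 7 to every target. Add the resulting set of largest damage to $\mathcal L$.
3. Return $\mathcal L$.

For any radius, the hull solver of Anonymous (2027) then computes the robust successor value from the points $(|S|,f(\boldsymbol q^S))$ with $S\in\mathcal L$.

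## 5 CONCLUSION

The $K$-sparse robust backup of a convex monotone mixer can be computed to any relative accuracy in damage, at a cost that is nearly linear in the number of agents and singly exponential in the first-layer width. Under the stated hypotheses, the exponent is optimal up to a constant factor, and logarithmic width marks where the greedy factor becomes the best possible in polynomial time.

These are complexity results, and we report no experiments. The constant in the exponent is large, so the algorithm as written is not practical at common widths such as $32$. Reducing that constant, and pruning the hints on trained mixers, remain open.

## AI DISCLOSURE

An AI model developed the results and wrote this paper.

## A PROOFS

### A.1 Supporting Facts

**Scaling.** For $y,u\ge0$, the function $\theta\mapsto F(y+\theta u)$ is continuous, and it is midpoint concave by (3). It is therefore concave, so

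$$F(\theta u\mid y)\ge\theta F(u\mid y)\qquad(0\le\theta\le1).\tag{8}$$

**Trimming.** By (3), $g$ is normalized, monotone and submodular. The same holds for $C$. Given $k\le|S|$, order $S$ arbitrarily and keep the $k$ agents with the largest increments along this order. These increments sum to at least $k/|S|$ of the value of $S$, and deleting the other agents can only increase them. The retained set thus has at least $k/|S|$ of the value. In particular,

$$D^\star_{k'}\ge(k'/k)D_k^\star\qquad(1\le k'\le k).\tag{9}$$

**Counting.** For real $M\ge0$, the number of vectors $n\in\mathbb Z_+^E$ with $\|n\|_1\le M$ is

$$\binom{E+\lfloor M\rfloor}{E}\le\min\Big\{\big(e(1+M/E)\big)^E,\ e^{2\sqrt{EM}}\Big\}.\tag{10}$$

The first bound is the usual binomial estimate. For the second, Vandermonde's identity bounds the count by $\sum_p(EM)^p/(p!)^2\le\big(\sum_p(EM)^{p/2}/p!\big)^2$.

We also use two published algorithms.

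**Packing and covering (Young, 2014).** Consider a feasible system $Px\le p$, $Ax\ge c$, $x\ge0$ with nonnegative data, $m$ constraints and $Z$ nonzero entries. A deterministic algorithm finds $x\ge0$ with $Px\le(1+\eta)p$ and $Ax\ge c$ in $O(Z\eta^{-2}\log m)$ operations.

**Colorings (Alon et al., 1995; Cygan et al., 2015, Section 5.6).** In time $k^{O(1)}N\log N$ one can construct $k^{O(1)}\log N$ maps $\{1,\dots,N\}\to\{1,\dots,k^2\}$ such that every set of at most $k$ agents is colored injectively by at least one map.

### A.2 Proof of Lemma 1 (Diminishing Returns)

Consider the continuous nondecreasing functions $\varphi:\mathbb R^E\to\mathbb R$ for which $\Delta_u(z)=\varphi(z+u)-\varphi(z)$ is nondecreasing in $z$ for every $u\ge0$. This class contains constants and coordinate functions, and it is closed under nonnegative linear combinations.

It is also closed under composition with a convex nondecreasing $\sigma$. Indeed, $\sigma(x+\Delta)-\sigma(x)$ is nondecreasing in both $x$ and $\Delta\ge0$, and we may substitute $x=\varphi(z)$ and $\Delta=\Delta_u(z)$.

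Hence $\Phi$ belongs to the class. It follows that $F(u\mid y)=\Phi(z_0-y)-\Phi(z_0-y-u)$ is nonincreasing in $y$. The other properties follow directly from (2). □

### A.3 Proof of Lemma 6 (Targets)

There are $O(\log N)$ scales. By (10), there are at most $(e(1+1/\eta))^E$ choices of $n$.

**Part 1.** Round each $a_j(O)$ down to an element $y_j\in T_j$. If $a_j(O)>0$, it lies between its largest summand and $N$ times that summand. Therefore $a(O)/(1+\eta)\le y\le a(O)$, and (8) gives $F(y)\ge(1-\eta)g(O)$.

Submodularity gives $g(O)\le NG$, so some enumerated scale satisfies $g(O)\le V<2g(O)$. Put $\mu=\eta V/E$. For $j=1,\dots,E$, choose

$$n_j=\lfloor F(y_j\mathbf e_j\mid t_{<j})/\mu\rfloor$$

and define $t_j$ by (5). The value $y_j$ is feasible in (5), so $t_j\le y_j$. Moreover,

$$F\big((y_j-t_j)\mathbf e_j\mid t_{\le j}\big)=F(y_j\mathbf e_j\mid t_{<j})-F(t_j\mathbf e_j\mid t_{<j})<\mu.\tag{11}$$

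Since $\mu\|n\|_1\le F(t)\le g(O)\le V$, the vector $n$ is among those enumerated.

Now raise $t$ to $y$ one coordinate at a time. Step $j$ starts at a point that dominates $t_{\le j}$, so it gains less than $\mu$ by (3) and (11). Thus

$$F(t)\ge F(y)-\eta V\ge(1-3\eta)g(O)>0.$$

**Part 2.** The numerators of the $v_j$ are nonnegative and telescope to $F(t)$. Let $u=\min\{a(S),t\}$. Monotonicity, (3) and (8) give

$$g(S)\ge\sum_jF(u_j\mathbf e_j\mid u_{<j})\ge\sum_jF(u_j\mathbf e_j\mid t_{<j})\ge\sum_{j:t_j>0}\frac{u_j}{t_j}F(t_j\mathbf e_j\mid t_{<j})=F(t)C(S).\qquad\square$$

### A.4 Proof of Proposition 7 (Near-Complete Covering)

#### A.4.1 Large budgets

Suppose $k\ge E/\eta$. If $O$ exists, the system $0\le x\le\mathbf 1$, $\sum_ix_i\le k$, $\sum_ix_ib_i\ge\mathbf 1$ is feasible. Apply Young's algorithm and divide its output by $1+\eta$. This gives

$$x\in[0,1]^N,\qquad\sum_ix_i\le k,\qquad\sum_ix_ib_i\ge(1-\eta)\mathbf 1.$$

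If no such vector is produced within the time bound, return $\emptyset$.

While $x$ has at least $E+2$ fractional coordinates, choose $E+2$ of them. Some nonzero direction on these coordinates preserves both $\sum_ix_i$ and $\sum_ix_ib_i$. Move along it until a coordinate reaches $0$ or $1$. There are at most $N$ such steps, each costing $O(E^3)$.

At most $E+1$ coordinates remain fractional. The support of $x$ therefore has size less than $k+E+1$, and its $C$-value is at least $1-\eta$. Trimming it to $k$ agents, if necessary, leaves value at least

$$(1-\eta)\frac{k}{k+E}\ge\frac{1-\eta}{1+\eta}\ge1-2\eta.$$

The total cost is $(2E/\eta)^{O(1)}N\log N$.

#### A.4.2 Small budgets: correctness

Suppose $k<E/\eta$. For each coloring in the family of Appendix A.1, run $\mathrm{Search}(0,\{1,\dots,k^2\},k,0)$. Return the output with the largest $C$-value. By induction, every call returns at most $r$ agents, all with colors in $I$.

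The function $\psi$ is nondecreasing and constant on $[1,\infty)$. It satisfies $\psi(x)\le\min(x,1)$ and $\psi(1)=1-\eta/2$. Its derivative is nonincreasing and $1/\eta$-Lipschitz. Integrating this derivative shows that, for $u\ge0$ and $0\le y\le y'\le y+c\mathbf 1$,

$$0\le\Psi(u\mid y)-\Psi(u\mid y')\le\frac c\eta\langle v,u\rangle.\tag{12}$$

Replacing $y'$ by $\min\{y',\mathbf 1\}$ does not change $\Psi(\cdot\mid y')$.

Fix a coloring that is injective on $O$. If agent $i\in O$ has color $\kappa$, define $o_\kappa\in\mathbb R_+^E$ by $o_{\kappa j}=b_{ij}/b_j(O)$. Put $o_\kappa=0$ for the remaining colors. Then $o_\kappa\le b_i$ for the corresponding agent, and $\sum_\kappa o_\kappa=\mathbf 1$. Give each interval the additive weight

$$\omega(I)=\frac{\|o(I)\|_1}{E}+\frac{|I|}{k^2}.$$

Call $(\ell,I,r,y)$ *admissible* if two conditions hold:

- at most $r$ agents of $O$ have colors in $I$;
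- either $|I|\le1$ or $\omega(I)\le2^{1-\ell}$.

Admissibility places no condition on the context $y$. Finally, set $\beta_\ell=(2/\eta)\sum_{p\ge\ell}c_p$.

**Lemma 8 (Recursive guarantee).** *The output $S$ of an admissible call satisfies*

$$\Psi(b(S)\mid y)\ge\Psi(o(I)\mid y)-\beta_\ell\langle v,o(I)\rangle.$$

*Proof.* We use induction on $|I|$. If no agent of $O$ has a color in $I$, then $o(I)=0$ and the claim is immediate. Otherwise $r\ge1$. If $|I|=1$, line 2 considers the agent of $O$ with that color, and monotonicity gives the claim.

Now let $|I|\ge2$. Since $2/k^2\le\omega(I)\le2^{1-\ell}$, we have $\ell\le2\log_2k$, so the call reaches line 4. We exhibit one good trial.

*Step 1: choose the pivot and budgets.* Let $\kappa$ be a weighted median of $I$, so that $\omega(I_1),\omega(I_2)\le\omega(I)/2$. Let $r_m$ be the number of agents of $O$ with colors in $I_m$. All three recursive calls are then admissible.

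*Step 2: choose the hints.* Put $u_m=\sum_{p>m}o(I_p)$. Then $\|u_m\|_1\le E\omega(I)\le2^{1-\ell}E$. For $m=1,2$, the vector $h_m=c_\ell(\lfloor u_m/c_\ell\rfloor+\mathbf 1)$ therefore belongs to $\mathcal H_\ell$. Since $u_3=h_3=0$, we have $u_m\le h_m\le u_m+c_\ell\mathbf 1$ for all three values of $m$.

*Step 3: replace one part at a time.* Define

$$z_m=y+\sum_{p<m}b(S_p)+\sum_{p>m}o(I_p),$$

and let $y^{(m)}$ be the context passed to call $m$. Before it is capped at $\mathbf 1$, this context lies between $z_m$ and $z_m+2c_\ell\mathbf 1$. Apply (12), then the induction hypothesis, then (12) again:

$$\begin{aligned}\Psi(b(S_m)\mid z_m)&\ge\Psi(b(S_m)\mid y^{(m)})\\&\ge\Psi(o(I_m)\mid y^{(m)})-\beta_{\ell+1}\langle v,o(I_m)\rangle\\&\ge\Psi(o(I_m)\mid z_m)-\beta_\ell\langle v,o(I_m)\rangle.\end{aligned}$$

Equivalently,

$$\Psi(z_m+b(S_m))\ge\Psi(z_m+o(I_m))-\beta_\ell\langle v,o(I_m)\rangle.$$

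*Step 4: telescope.* We have $z_1+o(I_1)=y+o(I)$, and $z_m+b(S_m)=z_{m+1}+o(I_{m+1})$ for $m=1,2$. The sets $S_m$ use disjoint colors, so $z_3+b(S_3)=y+b(S_1\cup S_2\cup S_3)$. Adding the three inequalities proves the claim for this trial. Line 5 returns a set that is at least as good. □

The root call is admissible because the full interval has weight $2$. Also $\beta_0=\eta/(4(1-2^{-1/2}))<\eta$. Its output therefore satisfies

$$C(S)\ge\Psi(b(S))\ge\Psi(\mathbf 1)-\eta\ge1-2\eta.$$

#### A.4.3 Small budgets: running time

Fix any coloring. A call at depth $\ell$ makes at most $k^2(k+1)^3|\mathcal H_\ell|^2$ trials, each with three recursive calls. The norm bound in (7) equals

$$M_\ell=16E\eta^{-2}2^{-\ell/2}.$$

Let $\ell_0=\lceil2\log_2(16/\eta^2)\rceil$. We count shallow and deep calls separately.

*Depths at most $\ell_0$.* At these depths $1/c_\ell\le200\eta^{-4}$, so each depth has at most $(200\eta^{-4}+2)^E$ possible contexts. There are $(k+1)^{O(1)}$ intervals and budgets, and $k<E/\eta$. The number of distinct calls is therefore $(2/\eta)^{O(E)}$. The first bound in (10) gives $|\mathcal H_\ell|\le(e(1+16\eta^{-2}))^E$, so the number of trials has the same form.

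*Greater depths.* For $p\ge0$ we have $M_{\ell_0+p}\le2^{-p/2}E$. The second bound in (10) yields

$$\prod_{\ell\ge\ell_0}|\mathcal H_\ell|\le\exp\Big(2E\sum_{p\ge0}2^{-p/4}\Big)\le e^{13E}.$$

Branching stops after depth $2\log_2k<2\log_2(E/\eta)$. Since $\ell_0\ge8+4\log_2(1/\eta)$, at most $2\log_2E$ branching levels have depth $\ell_0$ or more. At any one later depth, a call at depth $\ell_0$ thus has at most

$$\big(3k^2(k+1)^3\big)^{2\log_2E}\,e^{26E}=(2E/\eta)^{O(\log E)}e^{26E}=(2/\eta)^{O(E)}$$

descendants. The last step uses $\log^2E=O(E)$.

Line 2 costs $O(NE)$. Each trial costs $O(kE)$ plus lookups in a balanced search tree of stored calls. One coloring therefore costs $(2/\eta)^{O(E)}N$ operations. Multiplying by the number of colorings proves Proposition 7. □

### A.5 Proof of Theorem 2 (Approximation Scheme)

**Accuracy.** Given $1\le k\le K$, take the largest integer $p$ with $(1+\eta)^p\le k$, and put $k'=\lceil(1+\eta)^p\rceil$. Then $(1-\eta)k\le k'\le k$.

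Let $O$ be optimal at cardinality $k'$, so that $g(O)\ge G$. The target supplied by Lemma 6 has $b(O)\ge\mathbf 1$. By Proposition 7, (6) and (9), the set stored for $k'$ has damage at least

$$(1-2\eta)(1-3\eta)D^\star_{k'}\ge(1-2\eta)(1-3\eta)(1-\eta)D_k^\star\ge(1-\varepsilon)D_k^\star.$$

**Cost.** Computing $G$ takes $N$ evaluations. After the sets $T_j$ are sorted, binary search computes each target and its weights with $O(E\log(N/\eta))$ evaluations. There are $(2/\eta)^{O(E)}\log N$ targets and $O(\eta^{-1}\log(2K))$ cardinalities. Each pair requires one application of Proposition 7 and one evaluation of the resulting set. These counts give the stated bounds, which also cover the sorting. □

**Remark: bit complexity.** Take $\eta$ rational and consider a ReLU mixer with rational data. In Appendix A.4.1, one may instead compute an exact vertex of the linear program, which also has at most $E+1$ fractional coordinates. All numbers then have length polynomial in $L$ and $1/\eta$, so the bit complexity is $(2/\varepsilon)^{O(E)}L^{O(1)}$. The upper and lower bounds thus match in the same model.

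### A.6 Proof of Corollary 3 (Near-Exact Robust Backup)

Take an optimal law in (1). Replace each set of size $k$ by the member of $\mathcal L$ supplied by (4). No set grows, and each retains a $1-\varepsilon$ fraction of its damage. This proves the lower bound on $\mathcal D^\varepsilon$. The upper bound holds because every member of $\mathcal L$ has size at most $K$.

Subtracting the two operators gives the second display. Finally, contraction of $\mathcal T_\star$ gives

$$\|Q_{n+1}-Q^\star_{\rm rob}\|_\infty\le\zeta+\gamma\varepsilon\bar D+\gamma\|Q_n-Q^\star_{\rm rob}\|_\infty,$$

and iterating this inequality proves the last claim. □

### A.7 Proofs of Theorem 4 and Corollary 5 (Lower Bounds)

We use the following known consequences of the two hypotheses.

- **ETH** (Impagliazzo et al., 2001). There is $c_0>0$ such that 3-SAT cannot be decided in time $O(2^{c_0s})$, where $s$ is the number of variables plus clauses.
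- **Randomized Gap-ETH** (Cohen-Addad et al., 2019; Manurangsi, 2020). Fix $\delta'>0$ and any function $T$. Given a set system and an integer $k$, no randomized algorithm running in $T(k)$ times polynomial time distinguishes the following cases: some $k$ sets cover the universe, or every $k$ sets cover at most a $1-1/e+\delta'$ fraction of it.

**Realizing capped sums.** Given nonnegative $a_{ij}$ and $\theta_j$, take $\boldsymbol q=0$, $\tilde{\boldsymbol q}=-\mathbf 1$, $W_1^{ij}=a_{ij}$, biases $\theta_j$, and unit output weights. With ReLU, the damage is

$$g(S)=\sum_j\min\{a_j(S),\theta_j\}.\tag{13}$$

With ELU, multiply the first-layer weights and biases by $\Lambda$, and divide the output weights by $\Lambda$. ELU agrees with ReLU on $[0,\infty)$ and takes values in $(-1,0)$ elsewhere. The resulting damage therefore lies between $g(S)$ and $g(S)+E/\Lambda$. For either activation, ratio $\alpha$ yields a set with

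$$g(S)\ge\alpha\max_{|S'|\le K}g(S')-E/\Lambda.\tag{14}$$

**Theorem 4, part 1.** Given a 3-SAT formula, create one coordinate for each variable and each clause. Each literal gives a vector with ones at its variable and at the clauses containing it. Each clause gives two slack vectors with a single one at that clause. The formula is satisfiable exactly when some subset of these $2s$ vectors sums to $1$ on every variable and $3$ on every clause. Add $2s$ zero vectors, so that the subset may be required to have size exactly $K=2s$.

Let $m=\lfloor E/2\rfloor$. Split the coordinates into $m$ groups of size at most $\lceil s/m\rceil$, and read each group as a base-6 integer. Each coordinate sums to at most $5$ over all vectors, so no carries occur. Write $x_{ij}$ for the integer of vector $i$ in group $j$, and $\tau_j$ for the required sum. All of these are below $M=6^{\lceil s/m\rceil}$. Consider

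$$g(S)=\sum_{j=1}^m\Big[\min\{x_j(S),\tau_j\}+\min\{|S|M-x_j(S),\ KM-\tau_j\}\Big].$$

This has the form (13), with shifts $x_{ij}$ and $M-x_{ij}$. If $E$ is odd, add one unused unit.

For $|S|\le K$, the value $g(S)$ is an integer at most $mKM$. Equality holds exactly when $|S|=K$ and $x_j(S)=\tau_j$ for every $j$. Take $\varepsilon=1/(2mKM)$ and $\Lambda=4E$. If the formula is satisfiable, (14) gives $g(S)\ge mKM-3/4$, and hence $g(S)=mKM$. Ratio $1-\varepsilon$ therefore decides satisfiability.

For fixed $E\le3m$, the assumed running time is $6^{3cs}s^{O(1)}$. With $c=c_0/8$, this contradicts ETH.

**Theorem 4, part 2.** Take a coverage instance with $N$ sets and $\delta'=\delta/2$. Sample

$$E=\lceil8\delta^{-2}\ln(3N^k)\rceil$$

universe elements independently and uniformly. Create one unit per sample with $\theta_j=1$, and let $a_{ij}$ indicate whether set $i$ contains sample $j$. Put $K=k$ and $\Lambda=\lceil8/\delta\rceil$.

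If some $k$ sets cover the universe, the optimum of (13) is $E$. By (14), the algorithm then finds a set with $g(S)\ge(1-1/e+7\delta/8)E$.

In the other case, Hoeffding's inequality and a union bound show that all feasible sets have $g(S)\le(1-1/e+3\delta/4)E$, except with probability at most $N^ke^{-\delta^2E/8}\le1/3$. The algorithm thus distinguishes the two cases.

Since $E=O_\delta(k\log N)$, a factor $2^{o(E)}$ is at most $N$ once $N$ exceeds a bound depending on $k$. The total time is then $T(k)$ times a polynomial for some function $T$, a contradiction. □

**Corollary 5.** The first claim follows by substituting $E=O(\log N)$ in Theorem 2. For the second, use the preceding reduction. If $E\le w(N)$, run the assumed polynomial-time algorithm. Otherwise, $w(N)/\log N\to\infty$ implies that $N$ is bounded by a function of $k$, and exhaustive search takes $T(k)$ times polynomial time. Together these cases give the same contradiction. □
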